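# Stochastic Cubic Newton at Every Confidence Level and with Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many stochastic gradients and Hessians are needed to reach an approximate second-order stationary point with probability $1-\delta$, when an adversary may replace $B$ of the oracle's answers. The objective has a Lipschitz Hessian and the noise has finite variance. For fixed problem constants, a Cubic Newton method with clipped momentum and a sequential choice of the output uses
$$O\big(\varepsilon^{-3}+\varepsilon^{-2}(BJ+J^2\log(1/\delta))\big),\qquad J=\log\big(2+\min\{1/\varepsilon,\log(1/\delta)\}\big),$$
samples. Thus confidence and corruption add to the leading term instead of multiplying it. With $T$ samples, the optimal rate survives a failure probability of $\exp(-\Omega(T^{1/3}/\log^2T))$ and $\Omega(T^{1/3}/\log T)$ arbitrary answers. We also find the dependence on the directional variance of the gradient noise. For small $\varepsilon$ we prove a matching lower bound for all randomized algorithms, including both powers of $J$.

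## 1 Introduction

### 1.1 Motivation

Consider the non-convex problem
$$\min_{x\in\mathbb R^d}f(x):=\mathbb E_\xi[f_\xi(x)],$$
where $f$ has an $L$-Lipschitz Hessian and each sample supplies one gradient and one Hessian. Progress is measured by
$$\mu_M(x)=\max\Big\{\|\nabla f(x)\|^{3/2},\ \frac{-\lambda_{\min}(\nabla^2f(x))^3}{M^{3/2}}\Big\}.$$

Chayti, Doikov and Jaggi (2025) proved that Cubic Newton with momentum attains $\mathbb E\mu_M(x_{out})=O(T^{-3/7})$ from $T$ samples, with $M$ of order $T^{8/7}$. This is $O(\varepsilon^{-7/2})$ samples for gradient norm $\varepsilon$. The best possible exponent is known to be $3$ (Arjevani et al., 2020).

These guarantees hold in expectation or with constant probability, and one wrong answer can ruin them. The usual remedy, repetition, multiplies the whole cost. This leads to the question:

> *What is the exact price of high confidence, and of tolerating wrong answers, in stochastic second-order optimization?*

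| Method | Samples | Guarantee | Hessian noise | Corruption |
|---|---|---|---|---|
| Chayti et al. (2025) | $\varepsilon^{-7/2}$ | $\mu_M$ with growing $M$, in expectation | bounded | no |
| Arjevani et al. (2020) | $\varepsilon^{-3}$ | second order, constant probability | bounded | no |
| Sadiev et al. (2025) | $\varepsilon^{-3}\,\mathrm{polylog}\frac1{\varepsilon\delta}$ | first order, probability $1-\delta$ | finite variance | no |
| **This paper** (upper and lower bound) | $\varepsilon^{-3}+\varepsilon^{-2}(BJ+J^2\log\frac1\delta)$ | $\mu_L$, probability $1-\delta$ | finite variance | $B$ answers |

*Table 1. Sample complexity as $\varepsilon\to0$. Problem constants and logarithms of the dimension are omitted.*

### 1.2 Contributions

Let $F_0$ bound the initial gap, and let $\sigma_g^2,\sigma_h^2$ bound the gradient and Hessian variances. Let $\sigma_w^2\le\sigma_g^2$ bound the gradient variance in any one direction. The choice $\sigma_w=\sigma_g$ is always allowed, and isotropic noise has $\sigma_w^2=\sigma_g^2/d$. Put
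$$\Lambda=\log\frac1\delta,\qquad J=\log\Big(2+\min\Big\{\Lambda,\frac{F_0\sigma_h}{\sigma_w\varepsilon}\Big\}\Big).$$
For small $\varepsilon$, the answer up to universal constants is
$$T_\star=\frac{F_0\sigma_g\sigma_h}{\varepsilon^3}+\frac{(F_0\sigma_g^2\sigma_h)^{2/3}(B+\Lambda)^{1/3}}{\varepsilon^{8/3}}+\frac{\sigma_w^2}{\varepsilon^2}\big(BJ+\Lambda J^2\big).\tag{1}$$
The first term is known. Our contribution is the full dependence on $\delta$, $B$ and $\sigma_w$.

- We give a method that attains (1) with $O(F_0\sqrt L\,\varepsilon^{-3/2})$ cubic steps (Theorem 3.4). It needs neither a Lipschitz gradient nor an almost sure bound on the Hessian noise.
- The rate $T^{-3/7}$ for $\mu_M$ becomes $T^{-1/2}$ for the stronger measure $\mu_L$, with stretched-exponential failure probability and with corrupted answers (Corollary 3.5).
- Every term of (1) is necessary (Theorem 3.6). Estimating a single gradient takes order $(\sigma_g^2+\sigma_w^2(B+\Lambda))/\varepsilon^2$ samples, so the middle term and the factors $J,J^2$ have no counterpart in mean estimation.

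### 1.3 Related work

**Second-order optimization.** The global analysis of cubic regularization is due to Nesterov and Polyak (2006). Arjevani et al. (2020) obtained the exponent $3$ by integrating sampled Hessians along the path, and proved a lower bound for zero-respecting algorithms. Chen et al. (2026) obtain $\tilde\Theta(\varepsilon^{-3}+\gamma^{-3})$ for curvature tolerance $\gamma$, with reusable smooth samples and constant success probability. Yang et al. (2025) study Hessian momentum when gradients are accurate.

**Momentum and clipping.** Our recursion is a restarted form of Hessian-corrected momentum (Tran and Cutkosky, 2022). Sampling the Hessian at a random point of the step is also known; see Fradin et al. (2025). Sadiev et al. (2025) clip gradients and Hessian-vector products to obtain high-probability first-order guarantees under heavy tails, with logarithms multiplying the leading term. Clipping around a center appears in Karimireddy et al. (2021).

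**Robust estimation.** Our gradient estimator follows Lugosi and Mendelson (2021), and our centers use the majority rule of Nemirovski and Yudin (1983). Li et al. (2023) find second-order stationary points from a stored, contaminated data set of size quadratic in $d$. We count oracle calls, and the adversary chooses online when to act.

**Selection.** Testing candidates against slowly moving thresholds is an idea of Grossman and Moshkovitz (2016). Gong and Sellke (2023) showed that a squared logarithm is optimal for infinite-armed bandits, using a slowly drifting change of measure. We adapt both ideas. The new steps are to handle corruption and to embed the bandit in a smooth function, where the algorithm could otherwise keep descending. We hide random directions as in Carmon et al. (2020).

## 2 Preliminaries

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ and the symbol $O(\cdot)$ refer to universal constants. We write $\mathrm{clip}_\tau(X)=X\min\{1,\tau/\|X\|\}$. Throughout,
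$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad f(x_0)-\inf f\le F_0,\qquad M\ge L,\qquad 0<\delta\le\tfrac1{10}.$$
Set $\gamma=\sqrt{M\varepsilon}$, $r=\varepsilon/(4\gamma)$ and
$$\chi(x)=\max\{\|\nabla f(x)\|/\varepsilon,\ -\lambda_{\min}(\nabla^2f(x))/\gamma\}.$$
Then $\mu_M(x)\le\varepsilon^{3/2}$ exactly when $\chi(x)\le1$.

### 2.1 Stochastic Cubic Newton

Given estimates $g,H$ at $x$, let
$$s\in\arg\min_{s'}\Big\{\langle g,s'\rangle+\tfrac12\langle Hs',s'\rangle+\tfrac M6\|s'\|^3\Big\},\qquad x^+=x+\mathrm{clip}_r(s).\tag{2}$$
The step is *short* if $\|s\|\le r$, and *long* otherwise.

**Lemma 2.1.** *Suppose $\|g-\nabla f(x)\|\le X\varepsilon$ and $\|H-\nabla^2f(x)\|\le X\gamma$. Then*
$$f(x^+)-f(x)\le\varepsilon r\Big(\tfrac98X-\tfrac1{192}\mathbf 1\{\text{long}\}\Big).$$
*If the step is short and $X\le1/8$, then $\chi(x^+)\le1/2$.*

**Assumption 2.2 (noise).** A call at $x$ draws a fresh independent $\xi$ and produces a *clean answer* $(g(x,\xi),H(x,\xi))$, with $H$ symmetric. Its mean is $(\nabla f(x),\nabla^2f(x))$, and for every unit vector $u$,
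$$\mathbb E\|g-\nabla f(x)\|^2\le\sigma_g^2,\qquad \mathbb E\langle u,g-\nabla f(x)\rangle^2\le\sigma_w^2,\qquad \mathbb E\|H-\nabla^2f(x)\|^2\le\sigma_h^2 .$$

**Assumption 2.3 (corruption).** An adversary knows the problem, the algorithm, the past and the current clean answer. On at most $B$ calls, it replaces the answer by an arbitrary vector and symmetric matrix.

The assumptions of Chayti et al. (2025) imply these with $B=0$ and $\sigma_w=\sigma_g$.

We abbreviate $k=B+\Lambda$ and
$$v_g=\frac{\sigma_g^2}{\varepsilon^2},\quad v=\frac{\sigma_w^2}{\varepsilon^2},\quad v_h=\frac{\sigma_h^2}{\gamma^2},\quad K_g=\frac{F_0\sigma_h}{\sigma_g\varepsilon},\quad K_w=\frac{F_0\sigma_h}{\sigma_w\varepsilon},\quad N=\frac{F_0\sqrt M}{\varepsilon^{3/2}}.$$
We work with
$$\varepsilon\le\varepsilon_0:=\min\Big\{\frac{\sigma_h^2}M,\ \frac{M\sigma_w^2}{\sigma_h^2},\ \frac{\sigma_w^2}{\sigma_g},\ \frac{F_0\sigma_h}{\sigma_g},\ \frac{\sigma_w^4}{MF_0^2}\Big\},$$
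so that
$$1\le v_h\le v\le v_g\le v^2,\qquad 1\le K_g\le K_w\le N\le v,\qquad N^2v_h=K_g^2v_g=K_w^2v.\tag{3}$$

### 2.2 Clipped momentum

The method runs $P_0$ epochs of $m$ steps each, where
$$K_\star=\min\big\{K_w,\max\{K_g,(K_g^2k)^{1/3}\}\big\},\quad m=\lceil N/K_\star\rceil,\quad P_0=\lceil2^{14}K_\star\rceil,\quad R=mP_0 .$$

**Centers.** The derivatives of $f$ may be arbitrarily large, so we clip around a rough estimate. At $x$, make $\lceil32\log(4(R+1)/\delta)\rceil+4B+1$ calls. Let $(g^c,H^c)$ be an answer that lies within $(8\sigma_g,8\sigma_h)$ of more than half of the answers, or any answer if none does. The center is *valid* if it lies within $(12\sigma_g,12\sigma_h)$ of the true derivatives.

**Estimates at one point.** Let $A=2^{16}$. From $n$ further answers $(g_i,H_i)$ at $x$, form
$$\hat\psi(u)=\langle u,g^c\rangle+\frac1n\sum_i\mathrm{clip}_{Av\varepsilon}\langle u,g_i-g^c\rangle,\qquad \hat H=H^c+\frac1n\sum_i\mathrm{clip}_{Av_h\gamma}(H_i-H^c),$$
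$$\hat g\in\arg\min_g\max_{\|u\|=1}|\langle u,g\rangle-\hat\psi(u)|,\qquad \hat\chi=\max\Big\{\max_{\|u\|=1}\frac{\hat\psi(u)}\varepsilon,\ \frac{-\lambda_{\min}(\hat H)}\gamma\Big\}.$$

**Transport.** Let $p_t=x_t-x_{t-1}$ and let $H^c$ be the center at $x_t$. Query $b$ independent uniform points of $[x_{t-1},x_t]$, obtain $H^{(1)},\dots,H^{(b)}$, and set
$$g_t=g_{t-1}+H^cp_t+\frac1b\sum_{i=1}^b\mathrm{clip}_{Amv_h\varepsilon}\big((H^{(i)}-H^c)p_t\big).\tag{4}$$

## 3 Main theoretical analysis

Let $A_1,A_2$ be sufficiently large universal constants, and put
$$b=\lceil A_1(v_g+vk/K_\star+mv_h\log2d)/m\rceil .$$

> **Algorithm 1: Cubic Newton with clipped momentum**
>
> Compute one center at each iterate $x_0,\dots,x_R$ when it is reached.
>
> 1. For $t=0,\dots,R-1$:
>    - If $m$ divides $t$, let $g_t=\hat g$ from $mb$ calls at $x_t$. Otherwise use (4).
>    - Let $H_t=\hat H$ from $b$ calls at $x_t$, and obtain $x_{t+1}$ from (2).
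> 2. From each epoch, list the endpoint of its first short step, or its last endpoint if no step is short.
> 3. If $P_0>\lceil8\log(4/\delta)\rceil$, replace the list by $\lceil8\log(4/\delta)\rceil$ independent uniform draws from it.
> 4. Return the result of Algorithm 2 on the list.

For a list of length $P$, put $J_0=1+\lceil\log_2P\rceil$. For $0\le j<J_0$ define
$$n_0=\big\lceil A_2\big(v_g+v_h\log2d+v(BJ_0+\Lambda J_0^2)/P\big)\big\rceil,\qquad n_j=2^jn_0,$$
$$\Delta_j=\frac{2^{-j/4}+1/J_0}{40},\qquad \eta_j=\frac9{16}+2\sum_{i<j}\Delta_i+\Delta_j .$$

> **Algorithm 2: Selection**
>
> Take the candidates in order. For $j=0,\dots,J_0-1$, compute $\hat\chi$ at the current candidate from $n_j$ fresh calls, always with its stored center. Reject the candidate as soon as $\hat\chi>\eta_j$.
>
> Return the first candidate that passes every level. Return $x_0$ if the list is exhausted or more than $7Pn_0$ calls would be needed.

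### 3.1 Momentum and selection bounds

Let $\bar\psi,\bar H$ be the expectations of $\hat\psi,\hat H$ under clean answers, given the center. Define $\bar\chi$ from them by the formula for $\hat\chi$.

**Lemma 3.1.** *All centers are valid with probability at least $1-\delta/4$. At a valid center,*
$$\max_u|\bar\psi(u)-\langle u,\nabla f(x)\rangle|\le\frac{\varepsilon}{2A},\qquad\|\bar H-\nabla^2f(x)\|\le\frac\gamma{2A}.$$
*Let $B'$ be the number of corrupted answers among the $n$. For every $z>0$, each bound below holds outside an event that is determined by the clean answers and has conditional probability at most $e^{-z}$:*
$$\max_u\frac{|\hat\psi(u)-\bar\psi(u)|}\varepsilon\le C\Big(\sqrt{\frac{v_g+vz}n}+\frac{v(z+B')}n\Big),$$
$$\frac{\|\hat H-\bar H\|}\gamma\le C\Big(\sqrt{\frac{v_h(\log2d+z)}n}+\frac{v_h(z+B')}n\Big).$$

Let $X_e$ be the largest of $\|g_t-\nabla f(x_t)\|/\varepsilon$ and $\|H_t-\nabla^2f(x_t)\|/\gamma$ over the steps of epoch $e$.

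**Lemma 3.2.** *Outside an event of probability $\delta/4$, if all centers are valid then $\frac1{P_0}\sum_eX_e\le2^{-12}$.*

Only the average is controlled, which avoids paying for confidence in every epoch. Some candidates may therefore be bad, and the next lemma deals with them.

**Lemma 3.3.** *Suppose the candidates have valid centers and at least half of them satisfy $\chi\le1/2$. With conditional probability at least $1-\delta/4$, Algorithm 2 returns a point with $\chi\le1$.*

The two powers of $J$ arise here. To move a clipped mean by $1/J_0$, an adversary needs a number of corruptions linear in $1/J_0$. The exponent of a random deviation of that size is quadratic in $1/J_0$.

### 3.2 Non-convex rates

**Theorem 3.4.** *Under Assumptions 2.2 and 2.3, let $M\ge L$ and $\varepsilon\le\varepsilon_0$. Algorithm 1 takes $O(N)$ cubic steps, makes at most*
$$O\Big(T_\star+\frac{F_0\sigma_h^2\log(2dN)}{\sqrt M\,\varepsilon^{5/2}}\Big)\tag{5}$$
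*calls, and returns $x_{out}$ with $\mathbb P\big(\mu_M(x_{out})\le\varepsilon^{3/2}\big)\ge1-\delta$.*

**Corollary 3.5.** *Fix $d,F_0,L,\sigma_g,\sigma_h$. There is $c_1>0$, depending on these, such that for all large $T$ the following holds. With at most $T$ calls, of which up to $c_1T^{1/3}/\log T$ are corrupted,*
$$\mathbb P\Big(\mu_L(x_{out})>C\sqrt{F_0\sigma_g\sigma_h/T}\Big)\le\exp\big(-c_1T^{1/3}/\log^2T\big).$$
*In particular, $\mathbb E\mu_L(x_{out})=O(T^{-1/2})$ as $T\to\infty$ for each fixed problem, with a problem-dependent constant.*

### 3.3 A matching lower bound

**Theorem 3.6.** *Let $M=L$, $\varepsilon\le c\,\varepsilon_0$ and $d\ge CK_w(\sigma_g^2/\sigma_w^2+\log T_\star)$. For every randomized algorithm with at most $cT_\star$ calls, there are an objective, an oracle and an adversary satisfying our assumptions for which*
$$\mathbb P(\|\nabla f(x_{out})\|>\varepsilon)>\delta .$$

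For fixed problem constants and the smallest such $d$, the second term of (5) is at most a constant times $T_\star^{5/6}\log T_\star$. The two theorems therefore match as $\varepsilon\to0$, uniformly in $B$ and $\delta$.

## 4 Discussion and Limitations

**Implementation.** Each sample is queried once, at one point. Unlike the method of Chayti et al. (2025), Algorithm 1 collects many answers between cubic steps. All of them are counted in (5).

**Computation.** When $\sigma_w=\sigma_g$, one can use $\hat g=g^c+\frac1n\sum_i\mathrm{clip}_{Av\varepsilon}(g_i-g^c)$ and $\hat\psi(u)=\langle u,\hat g\rangle$. The method then runs in polynomial time. For $\sigma_w<\sigma_g$ we make no claim about the cost of optimizing over directions.

**Parameters.** The method needs the problem constants, $\delta$ and a bound on $B$. The range $\varepsilon>\varepsilon_0$ is not treated.

**Scope of the lower bound.** Theorem 3.6 concerns the class in Assumption 2.2. The hard instances for the last term of (1) come from actual sample losses. For the first two terms, the gradient and Hessian estimates need not be derivatives of a common loss. Optimality under a fixed almost sure noise bound is not claimed.

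## 5 Conclusion

Clipped momentum and sequential selection give Stochastic Cubic Newton the optimal small-$\varepsilon$ sample complexity at every confidence level and corruption budget. Neither requirement multiplies the leading $\varepsilon^{-3}$ term, and the logarithms that remain are unavoidable.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. COLT.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. Math. Program.
- E. M. Chayti, N. Doikov, M. Jaggi (2025). Improving stochastic cubic Newton with momentum. AISTATS; arXiv:2410.19644.
- Q. Chen et al. (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.
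- A. Fradin, A. Sadiev, L. Condat, P. Richtárik (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.
- X.-Y. Gong, M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. NeurIPS.
- O. Grossman, D. Moshkovitz (2016). Amplification and derandomization without slowdown. FOCS.
- S. P. Karimireddy, L. He, M. Jaggi (2021). Learning from history for Byzantine robust optimization. ICML.
- S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, S. Wright (2023). Robust second-order nonconvex optimization and its application to low rank matrix sensing. NeurIPS.
- G. Lugosi, S. Mendelson (2021). Robust multivariate mean estimation: the optimality of trimmed mean. Ann. Statist.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Y. Nesterov, B. Polyak (2006). Cubic regularization of Newton method and its global performance. Math. Program.
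- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab.
- A. Sadiev, P. Richtárik, I. Fatkhullin (2025). Second-order optimization under heavy-tailed noise: Hessian clipping and sample complexity limits. arXiv:2510.10690.
- H. Tran, A. Cutkosky (2022). Better SGD using second-order momentum. NeurIPS.
- J. Tropp (2015). An introduction to matrix concentration inequalities. Found. Trends Mach. Learn.
- Y. Yang, C. He, X. Wang, Z. Peng (2025). Faster stochastic cubic regularized Newton methods with momentum. arXiv:2507.13003.

## Appendix A Preliminaries

We use three published inequalities.

**(F1)** (Bousquet, 2002.) Let $\xi_i$ be i.i.d., and let $h$ range over a separable class with $|h|\le\tau$ and $\mathrm{Var}\,h\le\nu^2$. Put $Z=\sup_h|\frac1n\sum_ih(\xi_i)-\mathbb Eh|$. With probability at least $1-e^{-z}$,
$$Z\le2\mathbb EZ+\nu\sqrt{2z/n}+3\tau z/n .$$

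**(F2)** (Pinelis, 1994.) Let a Euclidean martingale start at zero, with increments of norm at most $\tau$ and with conditional second moments summing to at most $\nu^2$. With probability at least $1-2e^{-z}$, its norm never exceeds $\nu\sqrt{2z}+\tau z$.

**(F3)** (Symmetrization and the matrix Rademacher bound; Tropp, 2015.) For i.i.d. centered symmetric $d\times d$ matrices,
$$\mathbb E\Big\|\frac1n\sum_iY_i\Big\|\le\sqrt{8\log(2d)\,\mathbb E\|Y_1\|^2/n}.$$

We also need a fact about clipping. If $\|\mathbb EY\|\le\tau/2$, then $\|\mathrm{clip}_\tau Y-Y\|\le(\|Y-\mathbb EY\|-\tau/2)_+$. Since $(t-\tau/2)_+\le t^2/(2\tau)$,
$$\|\mathbb E\,\mathrm{clip}_\tau Y-\mathbb EY\|\le\frac{\mathbb E\|Y-\mathbb EY\|^2}{2\tau},\qquad\|\mathrm{clip}_\tau Y-\mathbb EY\|\le2\|Y-\mathbb EY\|.\tag{6}$$
For scalars and vectors, clipping is 1-Lipschitz and so does not increase the variance.

## Appendix B Proofs of the upper bounds

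### B.1 Proof of Lemma 2.1

A global minimizer in (2) satisfies $g+Hs+\frac M2\|s\|s=0$ and $H+\frac M2\|s\|I\succeq0$ (Nesterov and Polyak, 2006). Its model value is at most zero.

Suppose the step is long, and put $u=s/\|s\|$. Comparing $s$ with $-s$ gives $\langle g,u\rangle\le0$. By the first optimality condition, the model value at $ru$ is
$$r\langle g,u\rangle\Big(1-\frac r{2\|s\|}\Big)-\frac{M\|s\|r^2}4+\frac{Mr^3}6\le-\frac{Mr^3}{12}=-\frac{\varepsilon r}{192}.$$
For either kind of step, Taylor's theorem and $M\ge L$ bound $f(x^+)-f(x)$ by the model value plus $X\varepsilon r+X\gamma r^2/2=\frac98X\varepsilon r$.

For a short step, the optimality conditions give
$$\|\nabla f(x^+)\|\le Mr^2+X\varepsilon+X\gamma r=(\tfrac1{16}+\tfrac54X)\varepsilon,$$
$$-\lambda_{\min}(\nabla^2f(x^+))\le\tfrac32Mr+X\gamma=(\tfrac38+X)\gamma .\qquad\square$$

### B.2 Proof of Lemma 3.1

By Chebyshev's inequality, a clean answer lies within $(4\sigma_g,4\sigma_h)$ of the truth with probability at least $7/8$. By Hoeffding's inequality, at least three quarters of the clean answers do so, except with probability $\delta/(4(R+1))$. Fewer than a quarter are corrupted, so a majority of the delivered answers are this close. Any of them qualifies as a center, and every qualifying center is within $(8\sigma_g,8\sigma_h)$ of one of them. A union bound gives the first claim.

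By (3), $Av\varepsilon\ge24\sigma_g$ and $Av_h\gamma\ge24\sigma_h$. The bias bounds now follow from (6).

Consider clean answers first. For the gradient, apply (F1) with $\tau=Av\varepsilon$ and $\nu=\sigma_w$. Symmetrization and the contraction principle give
$$\mathbb EZ\le4\sqrt{\mathbb E\|g_1-g^c\|^2/n}\le C\sigma_g/\sqrt n .$$
For the linear variant in Section 4, the same bounds hold with $\nu=\sigma_g$, by computing second moments.

For the Hessian, apply (F1) to the functions $u^\top\mathrm{clip}_\tau(H_i-H^c)u$ with $\tau=Av_h\gamma$. By (6) and (F3), $\nu\le2\sigma_h$ and $\mathbb EZ\le C\sigma_h\sqrt{\log(2d)/n}$.

Finally, each corruption changes a clipped average by at most $2\tau/n$. $\square$

### B.3 Proof of Lemma 3.2

For the analysis, stop the run at the first invalid center and set all later errors to zero. Put $n=mb$ and $w=m^2v_h$. Let $B_e$ count the corruptions in epoch $e$.

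**Transport error.** Given the past, a clean vector $(H^{(i)}-H^c)p_t$ has mean
$$\nabla f(x_t)-\nabla f(x_{t-1})-H^cp_t .$$
Since $\|p_t\|\le r$ and $Lr\le\sigma_h$, this mean has norm at most $13\sigma_hr$, which is below half the clipping level. The variance is at most $2\sigma_h^2r^2\le v_h\varepsilon^2$. By (6), the biases in (4) sum to at most $\varepsilon/(2A)$ over an epoch.

The centered clean terms of (4), taken along the actual path, form a martingale. Its increments are at most $2Aw\varepsilon/n$, and its conditional second moments sum to at most $w\varepsilon^2/n$. Thus (F2) applies. Corruptions add at most $2Aw\varepsilon B_e/n$.

**One epoch.** At the restart, the definition of $\hat g$ gives
$$\|\hat g-\nabla f\|\le2\max_u|\hat\psi(u)-\langle u,\nabla f\rangle|.$$
Apply Lemma 3.1 to this estimate, and to each of the $m$ Hessians with $z+\log m$ in place of $z$. Note that $mv_h\log m\le w$.

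Let $Z_e$ be the least $z\ge0$ for which all these clean deviation bounds and the bound (F2) hold. Then $\mathbb P(Z_e>z\mid\text{past})\le4e^{-z}$, and
$$X_e\le\frac2A+C\big(\sqrt{Y_e}+Y_e\big),\qquad Y_e=\frac{v_g+mv_h\log2d+(v+w)(1+Z_e+B_e)}n.\tag{7}$$

**Averaging.** We have $\mathbb E[e^{Z_e/2}\mid\text{past}]\le5$. Hence $\sum_eZ_e\le4P_0+2\log(4/\delta)$ with probability at least $1-\delta/4$. Also $\sum_eB_e\le B$.

Since $m\le2N/K_\star$, relation (3) gives $w\le4(K_g/K_\star)^2v_g\le4v_g$. If $K_\star\ge(K_g^2k)^{1/3}$, then $wk/K_\star\le4v_g$. Otherwise $K_\star=K_w$ and $w\le4v$. In both cases
$$(v+w)(1+k/K_\star)\le C(v_g+vk/K_\star).$$
The average of $Y_e$ is therefore at most $C/A_1$. Average (7), use Jensen's inequality and take $A_1$ large. $\square$

### B.4 Proof of Lemma 3.3

We analyze Algorithm 2 without its cap on calls, and show that the cap is not exceeded. Call a test at level $j$ *wrong* if $|\hat\chi-\bar\chi|>\Delta_j$. Let $W$ be the total number of calls in wrong tests.

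**Bounding $W$.** Put $z_j=c\,n_j\Delta_j^2/v$. Take $c$ small and then $A_2$ large. Since $v_h\le v$ and $(v_g+v_h\log2d)/n_j\le2^{-j}/A_2$, Lemma 3.1 shows that a wrong test falls into one of two cases.

1. It contains at least $c'n_j\Delta_j/v$ corruptions, for a universal $c'>0$. Such tests use at most $CvJ_0B\le Pn_0/8$ calls in total.
2. Its clean answers lie in an event $U$ of conditional probability at most $2e^{-z_j}$.

For the second case, put $c''=c/1600$ and $\alpha=c''/(vJ_0^2)$. Since $n_0\ge A_2v$, we have $z_j\ge c''A_22^{j/2}+\alpha n_j$. Consequently
$$\mathbb E[e^{\alpha n_j\mathbf 1_U}\mid\text{past}]\le1+2e^{-z_j}(e^{\alpha n_j}-1)\le\exp\big(2\alpha n_je^{-c''A_22^{j/2}}\big).$$
Each list position is tested at most once per level. For large $A_2$, the product of these bounds over all positions and levels is at most $e^{\alpha Pn_0/8}$. By Markov's inequality, with probability at least $1-\delta/4$ the second case accounts for at most
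$$Pn_0/8+\log(4/\delta)/\alpha\le Pn_0/4$$
calls. On this event $W<Pn_0/2$, which we now assume.

**Correctness.** A last-level test has at least $Pn_0$ calls, so it is not wrong. Since $2\sum_j\Delta_j\le3/8$, an accepted candidate has $\bar\chi\le15/16$. As $|\bar\chi-\chi|\le1/(2A)$, it has $\chi\le1$.

A candidate with $\chi\le1/2$ has $\bar\chi\le9/16$, so only a wrong test can reject it. Rejecting all such candidates would force $W\ge Pn_0/2$. Hence some candidate is accepted.

**Cost.** Rejections at level zero cost at most $Pn_0$ in total.

Consider a rejection at level $j\ge1$. If neither test $j-1$ nor test $j$ were wrong, we would have
$$\bar\chi\le\eta_{j-1}+\Delta_{j-1}=\eta_j-\Delta_j<\bar\chi .$$
So the candidate contributes at least $n_j/2$ to $W$, while costing at most $2n_j$. These rejections cost at most $4W\le2Pn_0$ in total.

The accepted candidate costs at most $4Pn_0$. The sum is at most $7Pn_0$. $\square$

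### B.5 Proofs of Theorem 3.4 and Corollary 3.5

Assume that all centers are valid and that the conclusion of Lemma 3.2 holds. Sum Lemma 2.1 over the $R\ge2^{14}N$ steps. Since $F_0/(\varepsilon r)=4N$, the fraction of long steps is at most
$$192\big(4\cdot2^{-14}+\tfrac98\cdot2^{-12}\big)<\tfrac18 .$$
So at most an eighth of the epochs have no short step. At most an eighth have $X_e>1/8$. By Lemma 2.1, at least three quarters of the candidates have $\chi\le1/2$.

By Hoeffding's inequality, at least half of the list after step 3 has this property, except with probability $\delta/4$. Lemma 3.3 then applies. The four failure probabilities sum to $\delta$.

We have $R=O(N)$, $P=O(\min\{K_\star,\Lambda\})$ and $J_0=O(J)$. Using (3), the numbers of calls are:

- centers: $O(Nk+N\log2N)=O(vk+N\log2N)$;
- step 1: $O(P_0mb)=O(K_\star v_g+vk+Nv_h\log2d)$;
- selection: $O(K_\star v_g+Nv_h\log2d+v(BJ+\Lambda J^2))$.

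Since $T_\star=v_gK_g+v_g(K_g^2k)^{1/3}+v(BJ+\Lambda J^2)$, this proves (5).

For the corollary, take $M=L$, $\sigma_w=\sigma_g$, $\varepsilon=C(F_0\sigma_g\sigma_h/T)^{1/3}$ and $\Lambda=c_1T^{1/3}/\log^2T$. For small $c_1$ and large $T$ we have $BJ+\Lambda J^2\le K_g$, so (5) is at most $T$. The output always lies within $Rr=O(F_0/\varepsilon)$ of $x_0$. For fixed $f$, the Lipschitz Hessian bounds $\mu_L$ on this ball by a polynomial in $T$. This gives the statement in expectation. $\square$

## Appendix C Proof of the lower bound

We take $x_0=0$ and assume that the algorithm makes exactly $T$ calls. Unused coordinates are ignored. When an instance is random, averaging gives a fixed instance with at least the same failure probability.

We use one elementary fact twice. If $K\ge1$, $\pi\le1/2$ and $\pi T\le(B+K/2+\Lambda)/8$, then
$$\mathbb P\big(\mathrm{Bin}(T,\pi)<B+K/2\big)\ge\sqrt\delta.\tag{8}$$
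Indeed, either $\pi T\le(B+K/2)/4$ and Markov's inequality applies, or $\pi T\le\Lambda/4$ and $(1-\pi)^T\ge e^{-2\pi T}\ge\sqrt\delta$.

### C.1 The hard functions

Fix smooth functions $\phi,\Gamma,\kappa$ on $\mathbb R$ as follows.

- $\phi=1$ on $(-\infty,0.1]$, $\phi$ is nonincreasing on $[0.1,0.2]$, and $\phi(y)=(y-\frac12)^2$ for $y\ge0.2$.
- $\Gamma$ is nonincreasing, equal to $1$ on $(-\infty,0.01]$ and to $0$ on $[0.02,\infty)$.
- $\kappa$ is nonincreasing, affine with negative slope on $(-\infty,0.2]$, and zero on $[0.3,\infty)$. It is scaled so that $\kappa(-1)\sup|\Gamma'|\le1/2$.

In this appendix $x=(x_1,\dots,x_K)$ has blocks in $\mathbb R^D$. Let $u_1,\dots,u_K$ be independent uniform unit vectors in $\mathbb R^D$. Put
$$\rho(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\quad y_j=\langle u_j,\rho(x_j)\rangle,\quad S_j=\sum_{i<j}\phi(y_i),\quad W_j=\Gamma(S_j)\kappa(y_j).$$
For $\theta\in[0,1]^K$ define
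$$\Phi_\theta=\sum_j\phi(y_j)+\sum_j\theta_jW_j,\qquad F_\theta(x)=\Phi_\theta+\sum_j(\|x_j\|-1)_+^3 .$$
The *label* of $x$ is the first $j$ with $y_j\le0.3$, or $K+1$ if there is none.

**Lemma C.1.**

1. *Near a point with label $j$, every $W_i$ with $i\ne j$ vanishes.*
2. *The first three derivatives of $W_j$ in $x$ are bounded by $C$. The Hessian of $F_\theta$ is $C$-Lipschitz, and $F_\theta(0)-\inf F_\theta\le2K$.*
3. *If $x$ has label $j\le K$ and $\theta_j=1$, then $\|\nabla F_\theta(x)\|\ge c_0$, for a universal $c_0>0$.*

*Proof.* (1) For $i<j$ we have $y_i>0.3$. For $i>j$ we have $S_i\ge\phi(y_j)\ge0.04$.

(2) The first three derivatives of $y_i$ are bounded independently of $D$. The second and third derivatives of $S_j$ and of $\sum_i\phi(y_i)$ are block diagonal, hence bounded. Where $S_j\le0.02$, also
$$\|\nabla S_j\|^2\le\sum_{i<j}\phi'(y_i)^2=4S_j .$$
The chain rule now bounds the derivatives of $W_j$. The cubic penalty has a $C$-Lipschitz Hessian, so by part 1 the same holds for $F_\theta$. Finally, $F_\theta\ge0$ and $F_\theta(0)\le K+1$.

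(3) Let $q_i=\partial\Phi_\theta/\partial y_i$. By part 1,
$$q_i=\phi'(y_i)\big(1+\Gamma'(S_j)\kappa(y_j)\big)\quad(i<j),\qquad q_j=\phi'(y_j)+\Gamma(S_j)\kappa'(y_j).$$
If $S_j\ge0.01$, then $\sum_{i<j}q_i^2\ge S_j\ge0.01$. Otherwise $q_j=\phi'(y_j)+\kappa'(y_j)\le-c$. It thus suffices to show that, for $i\le j$, block $i$ of the gradient has norm at least $c|q_i|$.

That block is $q_i\nabla\rho(x_i)u_i$ plus the outward radial vector of length $3(\|x_i\|-1)_+^2$. Since $|q_i|\le C$, the claim holds when $\|x_i\|$ exceeds a large constant. Otherwise $\omega=\sqrt{1+\|x_i\|^2}$ is bounded. The matrix $\nabla\rho(x_i)$ has eigenvalue $\omega^{-3}$ along $x_i$ and $\omega^{-1}$ orthogonally to it. There are three cases.

- If $\|x_i\|\le1$, the radial vector is zero.
- If $q_iy_i\ge0$, the two vectors have nonnegative inner product.
- In the remaining case, the formulas for $q_i$ force $0<y_i<1/2$, while $\|\rho(x_i)\|\ge1/\sqrt2$. The part of $u_i$ orthogonal to $x_i$ then has norm at least $1/\sqrt2$, and the radial vector cannot cancel it. $\square$

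**Scaling.** We use $f(x)=(2\varepsilon\ell/c_0)F_\theta(x/\ell)$ with $\ell=c_0F_0/(4\varepsilon K)$, and scale the oracles in the same way. The gap is at most $F_0$, and part 3 gives $\|\nabla f\|\ge2\varepsilon$. If $K\le cK_w$, then $K\le cN$, so the Hessian is $L$-Lipschitz. Under this scaling, gradient variances are multiplied by $C\varepsilon^2$ and Hessian variances by
$$\frac{C\varepsilon^2}{\ell^2}=\frac{C'\sigma_h^2K^2}{K_g^2v_g}=\frac{C'\sigma_h^2K^2}{K_w^2v}.\tag{9}$$

In the arguments below, indices are declared *released* as the run proceeds. A query or output is *blind* if $y_j<0.1$ for every $j$ that is unreleased when the point is chosen.

**Lemma C.2.** *Suppose that, while all queries are blind, the answers and releases can be simulated from:*

- *the released directions;*
- *at most $\nu^2/400$ independent copies $u_j+\zeta$ of each direction, with $\zeta\sim\mathcal N(0,\nu^2I/D)$;*
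- *independent randomness.*

*If $D\ge800\log(10K(T+1))$, then all queries and the output are blind with probability at least $0.9$.*

*Proof.* Run the algorithm against the simulator for all $T$ calls. Fix $j$ and one of the $T+1$ points.

If the copies of $u_j$ are replaced by pure noise, the run before the release of $j$ is independent of $u_j$. By the spherical cap bound, the probability that $j$ is unreleased and $y_j\ge0.1$ is then at most $e^{-D/200}$.

The density of the true law with respect to this one has second moment at most $e^{D/400}$. By Cauchy–Schwarz, the true probability is at most $e^{-D/800}$. Take a union bound. The real and simulated runs agree up to and including the first point that is not blind. $\square$

At a blind point, the label and the derivatives of $F_\theta-\sum_j\theta_jW_j$ depend only on released directions. All indices before the label are released.

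### C.2 The bound $cvk$

Take $f_\pm(t)=\frac L6|t|^3\pm2\varepsilon t$ on $\mathbb R$. Both gaps are at most $F_0$, and no point is $\varepsilon$-stationary for both functions. In a sample loss, multiply the linear term by $\beta/\pi$, where $\beta\sim\mathrm{Bernoulli}(\pi)$ and $\pi=4/v$. The gradient variance is at most $\sigma_w^2$.

The adversary changes $\beta=1$ to $\beta=0$ while its budget lasts. If $T\le vk/32$, then by (8) with $K=1$, only answers with $\beta=0$ are delivered with probability at least $\sqrt\delta$. These answers do not depend on the sign. For one sign, the failure probability is at least $\sqrt\delta/2>\delta$.

### C.3 The first two terms

Take $K=\lfloor cK_\star\rfloor$, which is at least $1$ for $\varepsilon/\varepsilon_0$ small. Let $\theta=(1,\dots,1)$ and $\nu^2=c'v_g$. At a point with label $j\le K$, the oracle returns
$$\nabla F_\theta+\kappa'(0)\nabla\big[\Gamma(S_j)\langle\zeta,\rho(x_j)\rangle\big],\qquad\nabla^2F_\theta+(\beta/\pi-1)\nabla^2W_j .$$
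Here $\zeta\sim\mathcal N(0,\nu^2I/D)$, $\beta\sim\mathrm{Bernoulli}(\pi)$ and $\pi=CK^2/(K_g^2v_g)\le1/2$. At label $K+1$ the answer is exact.

The gradient noise is a bounded linear image of $\zeta$. After scaling, its variance is at most $\sigma_g^2$ and its directional variance is at most $\sigma_g^2/D$. We take $D\ge\sigma_g^2/\sigma_w^2$. By (9), the Hessian variance is at most $\sigma_h^2$.

The adversary again changes $\beta=1$ to $\beta=0$ while it can. Just before answering a query with label $j$, release $j$ if that label has now occurred more than $\nu^2/400$ times, or if the delivered answer has $\beta=1$. At a blind query with unreleased label $j$, the gradient depends on $u_j$ only through $u_j+\zeta$, because $\kappa$ is affine there. The Hessian with $\beta=0$ does not depend on $u_j$. So Lemma C.2 applies, conditionally on the sequence of $\beta$'s.

Let $T\le\nu^2K/800$. The first rule releases at most $K/2$ indices. Moreover,
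$$\pi T\le CK^3/K_g^2\le(K/2+k)/8$$
for small $c$, by the definition of $K_\star$. By (8), with probability at least $\sqrt\delta$ the second rule releases fewer than $K/2$ indices. A blind output then has label at most $K$. By Lemma C.1, the failure probability is at least $0.9\sqrt\delta>\delta$.

Thus $cv_gK_\star$ calls are necessary. This covers the first two terms of (1), unless $(K_g^2k)^{1/3}>K_w$. In that case (3) gives $v_g(K_g^2k)^{1/3}\le vk$, and Section C.2 covers the second term.

### C.4 The factors $J$ and $J^2$

Let $I\ge1$ be the largest integer with $K:=2^I\le c\min\{K_w,\Lambda\}$. If there is none, then $J=O(1)$ and Section C.2 suffices. Otherwise $I\ge c'J$.

Let $a=c''v\ge2$. A sample loss is obtained from $F_\theta$ by replacing each $\theta_j$ by $a\beta_j$, with independent $\beta_j\sim\mathrm{Bernoulli}(\theta_j/a)$. A query with label $j$ sees only $\beta_j$, and $\mathrm{Var}(a\beta_j)\le a$. By Lemma C.1 and (9), Assumption 2.2 holds.

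**A drifting experiment.** Fix $p\in\{1,2\}$, and define
$$\vartheta_l=(l/I)^p,\qquad l(n)=\min\{l\in\mathbb Z_{\ge0}:\ n\le2^lT/K\}.$$
In the experiment $\mathbb Q$, the $n$-th query with label $j$ is answered with $\beta_j\sim\mathrm{Bernoulli}(\vartheta_{l(n)}/a)$. This is not an admissible oracle, and we use it only for comparison.

Let $l_j=l(T_j)$, where $T_j$ is the final number of queries with label $j$. Since $\sum_jT_j\le T$,
$$\sum_{j:\,l_j\ge1}2^{l_j}<2K .$$
Release $j$ when its level first becomes positive. Before that, $\beta_j=0$, so Lemma C.2 applies with no noisy copies. Fewer than $K$ indices are released. Hence, with probability at least $0.9$, the output has a label $\hat\jmath\le K$.

Define the *profile* of such a run as the vector $(l_j)$ with $l_{\hat\jmath}$ raised to $I$. Every profile has $\sum_{j:l_j\ge1}2^{l_j}\le3K$, so its entries sum to at most $2K$. There are at most $\binom{3K}K\le8^K$ profiles. Fix one, again written $(l_j)$, whose event $\mathcal E$ satisfies
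$$\mathbb Q(\mathcal E)\ge8^{-K}/2 .$$
Our instance is $\theta_j=\vartheta_{l_j}$. On $\mathcal E$ we have $\theta_{\hat\jmath}=1$, so the output fails by Lemma C.1.

Let $\mathbb Q'$ be the experiment that uses level $\min\{l(n),l_j\}$ instead of $l(n)$. The caps are not exceeded on $\mathcal E$, so $\mathbb Q'(\mathcal E)=\mathbb Q(\mathcal E)$.

If call $t$ is the $n$-th with label $j\le K$, put $e_t=(l_j-l(n))_+$. Put $e_t=0$ at label $K+1$. Since $\sum_{i\ge1}i^22^{-i}=6$, every run satisfies
$$\sum_te_t\le\sum_te_t^2\le\sum_j\sum_{l<l_j}\frac{2^lT}K(l_j-l)^2\le18T.\tag{10}$$

**Confidence ($p=2$).** Let $\mathbb P$ be the law of the uncorrupted run on our instance. At call $t$, the $\chi^2$-divergence of the Bernoulli law under $\mathbb Q'$ from that under $\mathbb P$ is at most $8e_t^2/(I^2a)$. The squared likelihood ratio, divided by the product of one plus these divergences, is a $\mathbb P$-martingale of mean one. By (10),
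$$\mathbb E_{\mathbb P}(d\mathbb Q'/d\mathbb P)^2\le\exp\big(144T/(I^2a)\big).$$
Cauchy–Schwarz gives
$$\mathbb P(\mathcal E)\ge\tfrac14\,64^{-K}\exp\big(-144T/(I^2a)\big).$$
Since $K\le c\Lambda$, this exceeds $\delta$ whenever $T\le I^2a\Lambda/300$. So $cv\Lambda J^2$ calls are necessary.

**Corruption ($p=1$).** When $e_t>0$ and the clean value is $\beta_j=1$, the adversary changes it to $0$ with probability $e_t/l_j$. Without a budget, the delivered run has law $\mathbb Q'$.

Condition on the directions, the algorithm's randomness and the delivered values. The probability that call $t$ was altered is at most
$$\frac{e_t/(Ia)}{1-1/a}\le\frac{2e_t}{Ia}.$$
If $T\le IaB/72$, then by (10) the conditional expected number of alterations is at most $B/2$. The budget therefore suffices with conditional probability at least $1/2$. An adversary that stops after $B$ alterations causes failure with probability at least $8^{-K}/4>\delta$. So $cvBJ$ calls are necessary.

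The largest of the bounds in Sections C.2–C.4 is at least $cT_\star$. Each construction fits in dimension $CK_w(\sigma_g^2/\sigma_w^2+\log T_\star)$. This proves Theorem 3.6. $\square$
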